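\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tTh}{\widetilde{\Theta}}

\begin{document}

\title{The Price of Feasibility in Generalized Smooth Convex Optimization with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Feasibility under Generalized Smoothness}
\institute{}
\maketitle

\begin{abstract}
Augmented Lagrangian methods are usually justified by the cost of projecting onto the constraints. We show that under generalized smoothness, $\|\nabla^2f\|\le\ell(\|\nabla f\|)$, an optimal method may have to leave the feasible set even when projections are free.

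Consider convex minimization over an affine set. Let $R$ bound the distance from a feasible starting point to a solution, and let $G$ bound the gradient at these two points. Suppose that $\ell(u)=L_0+L_1u^\rho$ with $\rho\ge1$ and $L_0\le L:=L_1G^\rho$, that $\kappa=LR/G$ is large, and that $\varepsilon\le G^2/L$. Up to logarithmic factors, the dimension-free oracle complexity is $\sqrt{LR^2/\varepsilon}$ for unrestricted methods and $\sqrt{LR^2/\varepsilon}+\kappa^{\min\{(1+\rho)/2,\,2\}}$ for methods that evaluate $f$ only at feasible points. For $\rho\le2$ we determine it for every permitted constraint violation. The lower bounds hold for randomized methods and a single constraint. The unrestricted rate is attained by an inexact augmented Lagrangian method that applies to arbitrary growth functions $\ell$, stays in the domain of $f$, and keeps its penalty parameter bounded.
\end{abstract}

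\section{Introduction}

We study the problem
\begin{equation}\label{eq:main}
	f^\star=\min_{x\in Q}f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
where $Q\subseteq\R^n$ is closed and convex, $A\neq0$ is a matrix, and the convex function $f$ is accessed through its values and gradients. All norms are Euclidean or spectral. We use the smoothness condition of \cite{li2023}.

\begin{definition}
Let $\ell$ be continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. A closed convex function $f:\R^n\to\R\cup\{+\infty\}$ is \emph{$\ell$-smooth} if it is twice continuously differentiable on $\cX=\operatorname{int}\operatorname{dom}f\ne\emptyset$, its gradient norm tends to infinity at every boundary point of $\cX$, and
\[
	\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|),\qquad x\in\cX .
\]
\end{definition}

The definition covers
\begin{itemize}
	\item the $(L_0,L_1)$-smooth functions of \cite{zhang2020}, with $\ell(u)=L_0+L_1u$;
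	\item the logarithmic barrier $-\sum_i\ln x_i$, with $\ell(u)=u^2$;
	\item the negative entropy $\sum_ix_i\ln x_i$, with $\ell(u)=e^{1+u}$.
\end{itemize}
The last two are common objectives in \eqref{eq:main}, and neither is $(L_0,L_1)$-smooth.

Without constraints, accelerated methods for such functions were developed in \cite{li2023,gorbunov2025,vankov2025,tyurin2026}. Tyurin \cite{tyurin2026} allows essentially any $\ell$, although for superquadratic $\ell$ the additive term of that bound depends on the largest gradient over a region around the solution. Rudomanov et al.\ \cite{everest} found the complexity of the unconstrained $(L_0,L_1)$-smooth class, $\sqrt{L_0R^2/\varepsilon}+L_1R$, up to a logarithm.

With constraints and a Lipschitz gradient, inexact augmented Lagrangian methods (iALM) take $\cO(1/\varepsilon)$ steps \cite{xu2021,sujanani2026}. This order is optimal \cite{ouyang2021}, but only $\cO(1/\sqrt\varepsilon)$ of the steps need a new gradient if sliding is used \cite{lan2016,zhanglan}. Lu and Mei \cite{lumei} treat locally Lipschitz gradients, and Yu et al.\ \cite{yu2026} analyze mirror descent for subquadratic $\ell$. Our starting point is the work of Vyguzov and Stonyakin \cite{source}, who give an $\cO(1/\varepsilon)$ gradient bound for iALM with an $(L_0,L_1)$-smooth objective.

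The motivation for iALM in \cite{source} is the customary one, that projections may be expensive. Suppose instead that projections onto $\{Ax=b\}$ are free. Is there still a reason to evaluate $f$ at infeasible points? For a Lipschitz gradient there is none, since the restriction of $f$ to the affine set is as smooth as $f$. Generalized smoothness is not inherited in this way. The component of $\nabla f$ normal to the constraints can be large between the starting point and the solution, and it then permits large curvature along the feasible set. We prove that a method confined to this set has to pay for that curvature, while an augmented Lagrangian method can avoid it.

Let $R$ bound the distance from the starting point to a solution, and let $G$ bound $\|\nabla f\|$ at these two points. In the first three items below, $Q=\R^n$, $f$ is finite, the start is feasible, and the dimension is unrestricted. Also, $\ell(u)=L_0+L_1u^\rho$ with $\rho\ge1$ and $L_0\le L:=L_1G^\rho$, and $\kappa=LR/G$ is large. A tilde hides logarithmic factors. Our contributions are the following.
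\begin{itemize}
	\item For $\varepsilon\le G^2/L$, the oracle complexity is $\tTh(\sqrt{LR^2/\varepsilon})$. For methods that query only feasible points it is
	\[
		\tTh\Big(\sqrt{LR^2/\varepsilon}+\kappa^{\min\{(1+\rho)/2,\,2\}}\Big).
	\]
	This class contains projected gradient methods, their accelerated versions, and every method applied after eliminating the constraints. At $\varepsilon=G^2/L$ the comparison is $\kappa$ against $\kappa^{3/2}$ for $\rho=2$, and $\kappa$ against $\kappa^2$ for $\rho\ge3$.
	\item For $\rho\le2$ and $\varepsilon\le G^2/L$ we obtain the whole trade-off. If queries must lie within distance $\delta$ of the feasible set, the additive term is $\sqrt\kappa\,\min\{\kappa,R/\delta\}^{\rho/2}$.
	\item The $(L_0,L_1)$-smooth class has a gap at low accuracy. When $\varepsilon$ is a small fixed fraction of $GR$, feasible methods need $\tTh(L_1R)$ calls, while a penalty method needs $\widetilde\cO((L_1R)^{2/3})$.
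	\item For arbitrary $\ell$ and $Q$, given bounds on a KKT point, we construct an iALM with $\cO(1/\sqrt\varepsilon)$ gradient evaluations and $\cO(1/\varepsilon)$ matrix-vector products. It accepts a start with $Ax\ne b$ and never evaluates $f$ outside $\cX$. Its output satisfies both constraints approximately.
\end{itemize}
The first three statements form Theorem~\ref{th:price}, and the last is Theorem~\ref{th:alm}.

\section{Minimization scheme}

\begin{assumption}\label{as:main}
The function $f$ is $\ell$-smooth and $x_0\in Q\cap\cX$. There are $x^\star\in Q\cap\cX$ and $y^\star$ with $Ax^\star=b$ and $-\nabla f(x^\star)-A^\top y^\star\in N_Q(x^\star)$, where $N_Q$ is the normal cone. We know positive numbers $R,G,Y$ such that
\begin{gather*}
	\|x_0-x^\star\|\le R,\qquad \max\{\|y^\star\|,\,G/\|A\|\}\le Y,\\
	\max\{\|\nabla f(x_0)\|,\|\nabla f(x^\star)\|,\|A^\top y^\star\|\}\le G .
\end{gather*}
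\end{assumption}

The parameters of Algorithm~\ref{alg:alm} are
\[
	\boxed{\bar L=\max\{\ell(48G),\,G/R\},\qquad \bar\kappa=\bar LR/G\ge1 .}
\]

\begin{algorithm}[t]
\caption{Inexact augmented Lagrangian method with correction steps}
\label{alg:alm}
\begin{algorithmic}[1]
\Require $x_0$, $G$, $R$, $Y$, $\varepsilon$.
\State $v_0=u=x_0$, \ $y=0$, \ $S_0=R/G$.
\For{$k=0,1,\ldots$ as long as $S_k<12R^2/\varepsilon$}
	\State $a_k=\min\{S_k/(2\bar\kappa),\ \frac15\sqrt{S_k/\bar L}\}$, \ $S_{k+1}=S_k+a_k$, \ $\tau_k=a_k/S_{k+1}$.
	\State $w_k=(1-\tau_k)x_k+\tau_kv_k$, \ $g_k=\nabla f(w_k)$.
	\State $T_k=\lceil a_k\|A\|Y/R\rceil$, \ $\gamma_k=a_k/T_k$, \ $\beta_k=\gamma_kY^2/R^2$.
	\For{$j=1,\ldots,T_k$}
		\State $p\gets y+\beta_k(Au-b)$.
		\State $u\gets\arg\min_{z\in Q}\big\{\ip{g_k+A^\top p}{z}+\frac{1}{2a_k}\|z-v_k\|^2+\frac1{2\gamma_k}\|z-u\|^2\big\}$.
		\State $y\gets y+\beta_k(Au-b)$.
	\EndFor
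	\State Let $v_{k+1}$ be the mean of the $T_k$ new values of $u$.
	\State $x\gets\tilde x_k:=(1-\tau_k)x_k+\tau_kv_{k+1}$.
	\While{$\|\nabla f(x)\|>12G$}
		\State $x\gets x-\nabla f(x)/\bar L$. \Comment{correction step}
	\EndWhile
	\State $x_{k+1}=x$.
\EndFor
\State \Return the final point $x_K$.
\end{algorithmic}
\end{algorithm}

The outer loop is an accelerated scheme whose momentum is capped, in the spirit of \cite{li2023,tyurin2026,yu2026}. The inner loop applies the linearized method of multipliers \cite{chen1994} to a quadratic model of $f$ and reuses a single gradient, as in sliding \cite{lan2016,zhanglan}. Each inner step needs one projection onto $Q$.

The correction steps are what allows $\ell$ to be arbitrary. Whenever the gradient exceeds $12G$, the method descends on $f$ and ignores all constraints. At that gradient level the gain in $f$ outweighs the loss of feasibility, which the multipliers price at $\cO(G)$ per unit of distance.

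\section{Convergence rate analysis}\label{sec:rate}

\subsection{Basic facts}

Write $D_f(z,w)=f(z)-f(w)-\ip{\nabla f(w)}{z-w}$. Part (a) of the next lemma is from \cite{li2023}. Parts (b) and (c) are variants of the self-bounding inequalities in \cite{li2023,vankov2025}.

\begin{lemma}\label{lem:basic}
Let $f$ be $\ell$-smooth, $z,w\in\cX$, $H>0$ and $\|\nabla f(z)\|\le H$.
\begin{enumerate}
	\item[(a)] The closed ball of radius $H/\ell(2H)$ around $z$ lies in $\cX$. On this ball $\|\nabla f\|\le2H$ and $\|\nabla^2f\|\le\ell(2H)$.
	\item[(b)] $D_f(z,w)\ge\frac{H}{\ell(2H)}\,(\|\nabla f(w)\|-2H)$.
	\item[(c)] If $D_f(w,z)<H^2/(2\ell(4H))$, then $\|\nabla f(w)\|\le2H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along a ray from $z$, the gradient changes at rate at most $\ell(2H)$ until its norm reaches $2H$. This takes a distance of at least $H/\ell(2H)$. The ray cannot meet the boundary of $\cX$ while the gradient is bounded.

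(b) Put $r=H/\ell(2H)$. For $\|u\|\le r$, convexity and (a) give
\[
	f(w)+\ip{\nabla f(w)}{z+u-w}\le f(z+u)\le f(z)+2Hr .
\]
Maximize over $u$.

(c) Otherwise some $w'\in[z,w]$ has $\|\nabla f(w')\|=2H$. The function $D_f(\cdot,z)$ is nonnegative, and its gradient at $w'$ has norm at least $H$. By (a), a step of length $H/\ell(4H)$ against this gradient lowers it by at least $H^2/(2\ell(4H))$. Hence $D_f(w,z)\ge D_f(w',z)\ge H^2/(2\ell(4H))$. \qed
\end{proof}

\subsection{Analysis of inner iterations}

Let $u_k,y_k$ be the values of $u,y$ at the start of outer iteration $k$. For a reference multiplier $\bar y$, put
\[
	E_k(\bar y)=\tfrac12\|v_k-x^\star\|^2+\tfrac12\|u_k-x^\star\|^2+\tfrac{R^2}{2Y^2}\|y_k-\bar y\|^2 .
\]

\begin{lemma}\label{lem:inner}
If $w_k\in\cX$, then for every $\bar y$,
\begin{equation}\label{eq:inner}
	a_k\ip{g_k+A^\top\bar y}{v_{k+1}-x^\star}+\tfrac12\|v_{k+1}-v_k\|^2\le E_k(\bar y)-E_{k+1}(\bar y).
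\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$ and consider one step $(u,y)\mapsto(u^+,y^+)$. Put $r=Au-b$ and $r^+=Au^+-b=A(u^+-x^\star)$. The subproblem is $(1/a+1/\gamma)$-strongly convex, so comparison with $x^\star$ gives
\begin{multline*}
	\ip{g}{u^+-x^\star}+\ip{p}{r^+}+\tfrac1{2a}\big(\|u^+-v\|^2+\|u^+-x^\star\|^2-\|v-x^\star\|^2\big)\\
	\le\tfrac1{2\gamma}\big(\|u-x^\star\|^2-\|u^+-x^\star\|^2-\|u^+-u\|^2\big).
\end{multline*}
Since $p=y+\beta r$ and $y^+=y+\beta r^+$,
\[
	\ip{\bar y-p}{r^+}=\tfrac1{2\beta}\big(\|y-\bar y\|^2-\|y^+-\bar y\|^2\big)+\tfrac\beta2\|r^+-r\|^2-\tfrac\beta2\|r\|^2 .
\]
We have $\beta\gamma\|A\|^2\le1$, and so $\beta\|r^+-r\|^2\le\|u^+-u\|^2/\gamma$. Add the two displays, multiply by $\gamma$ and sum over the $T$ steps. Jensen's inequality, with $\gamma T=a$ and $\gamma/\beta=R^2/Y^2$, yields \eqref{eq:inner}. \qed
\end{proof}

\subsection{Analysis of overall iterations}

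\begin{theorem}[Complexity for arbitrary $\ell$]\label{th:alm}
Let Assumption~\ref{as:main} hold and let $0<\varepsilon\le GR$. Algorithm~\ref{alg:alm} evaluates $\nabla f$ only at points of $\cX$ within distance $10R$ of $x^\star$. Its output satisfies
\[
	|f(x_K)-f^\star|\le\varepsilon,\qquad\|Ax_K-b\|\le\frac{\|A\|\varepsilon}{G},\qquad\dist(x_K,Q)\le\frac\varepsilon G .
\]
The number of gradient evaluations is
\begin{equation}\label{eq:almcount}
	\cO\Big(\sqrt{\bar LR^2/\varepsilon}+\bar\kappa\ln(2\bar\kappa)\Big).
\end{equation}
The number of products with $A$ and $A^\top$, and of projections onto $Q$, is at most \eqref{eq:almcount} plus $\cO(\|A\|YR/\varepsilon)$. All hidden constants are absolute.
\end{theorem}

The proof is in Section~\ref{sec:pf-alm}.

The penalty parameters satisfy $\beta_k\le Y/(R\|A\|)$ for every $\varepsilon$. Thus the conflict between complexity and conditioning discussed in \cite{source} does not arise for this scheme. For an $(L_0,L_1)$-smooth objective and $G\ge L_0/L_1$ we have $\bar\kappa=\cO(1+L_1R)$. The gradient bound of \cite{source} then improves from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$, and its additive term from quadratic to nearly linear in $L_1R$.

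\section{Details on Constraint Violation}\label{sec:price}

\subsection{Oracle model and main theorem}

From now on $Q=\R^n$, $V=\{x:Ax=b\}$ and $d(x)=\dist(x,V)$. Fix $\ell$, $G$ and $R$. An \emph{instance} consists of $V$, a point $x_0\in V$, and a finite convex $\ell$-smooth function $f$ that has a minimizer $x^\star$ over $V$ with
\[
	\|x_0-x^\star\|\le R,\qquad\|\nabla f(x_0)\|\le G,\qquad\|\nabla f(x^\star)\|\le G .
\]
A point $x$ is an \emph{$\varepsilon$-solution} if $f(x)-f^\star\le\varepsilon$ and $G\,d(x)\le\varepsilon$.

A method knows $V,x_0,\ell,G,R$ and $\varepsilon$. It may use randomness and unlimited computation, and it pays only for calls to the oracle $x\mapsto(f(x),\nabla f(x))$. For $\delta\in[0,\infty]$, the method is \emph{$\delta$-feasible} if it queries only points with $d(x)\le\delta$. Its output is not restricted. Let $\cN_\delta(\varepsilon)$ be the least $N$ such that, in every dimension, some $\delta$-feasible method with $N$ calls finds an $\varepsilon$-solution of every instance with probability at least $1/2$.

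\begin{theorem}[The price of feasibility]\label{th:price}
Let $\ell(u)=L_0+L_1u^\rho$ with $\rho\ge1$ and $0\le L_0\le L:=L_1G^\rho$. Suppose that $\kappa=LR/G$ exceeds a constant depending only on $\rho$. For $0<\varepsilon\le G^2/L$:
\begin{enumerate}
	\item[(a)] if $\delta\ge10R$, then $\cN_\delta(\varepsilon)=\tTh\big(\sqrt{LR^2/\varepsilon}\big)$, and Algorithm~\ref{alg:alm} attains this;
	\item[(b)] $\cN_0(\varepsilon)=\tTh\big(\sqrt{LR^2/\varepsilon}+\kappa^{\min\{(1+\rho)/2,\,2\}}\big)$;
	\item[(c)] if $\rho\le2$, then for every $\delta\in[0,\infty]$,
	\[
		\boxed{\cN_\delta(\varepsilon)=\tTh\Big(\sqrt{LR^2/\varepsilon}+\sqrt\kappa\,\min\{\kappa,R/\delta\}^{\rho/2}\Big).}
	\]
\end{enumerate}
For $\rho=1$ and $G^2/L\le\varepsilon\le GR/2000$:
\begin{enumerate}
	\item[(d)] $\cN_0(\varepsilon)=\tTh(L_1R)$, whereas $\cN_\infty(\varepsilon)=\widetilde\cO\big((L_1R)^{2/3}(GR/\varepsilon)^{1/3}\big)$.
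\end{enumerate}
The tilde hides constants and powers of $\ln(\kappa GR/\varepsilon)$ that depend only on $\rho$. All upper bounds are attained by deterministic methods. All lower bounds hold with one linear constraint.
\end{theorem}

The theorem is derived in Section~\ref{sec:pf-price} from Theorem~\ref{th:alm} and the two propositions below.

\begin{remark}[The range of the gap]
The gap between (a) and (b) is largest at $\varepsilon=G^2/L$. There $\kappa=GR/\varepsilon$, so for $\rho\ge3$ feasible methods have the complexity $(GR/\varepsilon)^2$ of nonsmooth optimization. This accuracy is a natural one. For example, $\ip{c}{x}-\theta\sum_i\ln x_i$ is $\ell$-smooth with $\ell(u)=2(\|c\|^2+u^2)/\theta$, and $G^2/L$ is half the barrier parameter $\theta$. The price is additive, and it stops dominating once $\varepsilon\le\kappa^{-\min\{\rho-1,2\}}G^2/L$.
\end{remark}

\subsection{Lower bound}

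The lower bound holds for any $\ell$. Put
\begin{equation}\label{eq:lambda}
	\lambda(u)=\tfrac12\ell(\max\{u,G/2\}),\qquad r(u)=\int_0^u\frac{dv}{\lambda(v)},\qquad c_0=10^{-3}.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $\Delta>0$ and $s\ge0$, and let $N\ge1$ be an integer. Put $M=48\Delta\sqrt N/R$, $\Gamma=3M+s$ and $\Lambda=\lambda(s/2)$. Suppose that
\begin{equation}\label{eq:cond}
	\Delta\le c_0GR,\qquad s\delta+\Gamma r(\Gamma)\le c_0\Delta,\qquad NM^2+s^2\le c_0\Lambda\Delta,
\end{equation}
where $0\cdot\infty=0$. Then $\cN_\delta(\Delta/2)\ge N$, already for one linear constraint.
\end{proposition}

The proof is in Section~\ref{sec:pf-lower}. Three of its tools are known: a maximum of affine functions along hidden directions, smoothed locally \cite{ny1983,guzman2015}; a random choice of these directions \cite{woodworth2016}; and regularization of the conjugate to obtain generalized smoothness \cite{vankov2025,everest}.

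The new step is to combine two copies of the hidden function. The first is smoothed coarsely, so it is admissible at every gradient level, but it reveals many directions at once. The second has curvature $\Lambda$ and reveals one direction per query, but it is admissible only where the normal derivative is at least $s/2$. We arrange that the second copy is active only at such points, and that near $V$ the first copy is masked wherever it would reveal a new direction.

\subsection{Matching methods}\label{sec:match}

Take $\ell$ as in Theorem~\ref{th:price}. Measure lengths in units of $G/L$ and values in units of $G^2/L$, and subtract $f^\star$, which the methods do not use. Then
\begin{equation}\label{eq:units}
	G=L=1,\qquad R=\kappa,\qquad f^\star=0,\qquad u^\rho\le\ell(u)\le1+u^\rho .
\end{equation}
The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line. Put
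\[
	\nu=\frac1{40\,\ell(4)},\qquad\varphi(x)=\sqrt{d(x)^2+\nu^2}-\nu .
\]
The function $\varphi$ is convex, nonnegative and $1$-Lipschitz. It vanishes on $V$ and satisfies $\|\nabla^2\varphi\|\le1/\nu$ and $\varphi\ge d-\nu$.

Algorithm~\ref{alg:plane} works on an affine space $W$ and has a target weight $\bar S\ge\kappa$. It has two modes.
\begin{itemize}
	\item In the \emph{feasible mode}, $W=V$ and $\sigma_k=2$.
	\item In the \emph{tube mode}, $W=\R^n$ and $\sigma_k=2+8\kappa^2/(\delta S_k)$. This mode requires $4\le\delta\le\infty$ and $\bar S\le\kappa^2/\nu$.
\end{itemize}
Let $h_k$ be the restriction of $f+\sigma_k\varphi$ to $W$, with its gradient taken along $W$. The penalty $\sigma_k$ is nonincreasing. Since $\nabla f(x^\star)$ is normal to $V$, we have $f\ge-d\ge-\varphi-\nu$, and therefore
\begin{equation}\label{eq:hlow}
	h_k\ge\tfrac12\sigma_k\varphi-\nu\ \text{ on }W,\qquad h_k\ge0\ \text{ on }V .
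\end{equation}

\begin{algorithm}[t]
\caption{Plane search with a nonincreasing penalty, in the units \eqref{eq:units}}
\label{alg:plane}
\begin{algorithmic}[1]
\Require a mode, $z_0\in V$, $\bar S$, a tolerance $\eta$.
\State $v_0=x_0$, \ $S_0=\kappa$.
\For{$k=0,1,\ldots$ as long as $S_k<\bar S$}
	\State Find $w_k\in\operatorname{conv}\{x_0,z_k,v_k\}$ such that $g_k=\nabla h_k(w_k)$ satisfies
	\begin{equation}\label{eq:test}
		\ip{g_k}{z-w_k}\ge-\eta\quad\text{for }z\in\{x_0,z_k,v_k\}.
	\end{equation}
	\State $H_k=\|\nabla f(w_k)\|+\sigma_k$, \ $\Lambda_k=\ell(2H_k)+\sigma_k/\nu$.
	\State $q_k=\max\{\|\nabla f(w_k)\|-2,\,0\}/\ell(2)$.
	\State $a_k=\max\{\sqrt{S_k/(2\Lambda_k)},\ q_k/H_k^2\}$, \ $S_{k+1}=S_k+a_k$.
	\State $z_{k+1}=w_k-g_k/\Lambda_k$, \ $v_{k+1}=v_k-a_kg_k$.
\EndFor
\State \Return the final point $z_K$.
\end{algorithmic}
\end{algorithm}

The scheme is a version of AGMsDR \cite{nesterov2021,vankov2025} with Nemirovski's search over a plane through the starting point \cite{nemirovski1982}. Using the excess $D_f(x^\star,w_k)$ to enlarge the weight and to count iterations is an idea of \cite{everest}. The exponent $2/3$ in Theorem~\ref{th:price}(d) is the unconstrained one from \cite{vankov2025,everest}. In our setting the vertex $x_0$ has a specific role: it bounds the full gradient at $w_k$, including its normal component.

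\begin{proposition}\label{prop:upper}
Let $\kappa\ge2$, $f(z_0)\le\kappa$ and $\|z_0-x^\star\|\le\kappa^C$. Let $\eta=c\kappa^{-\rho}\bar S^{-2}$ with $c$ small enough. Each $w_k$ in Algorithm~\ref{alg:plane} can be found with $C\ln\bar S$ oracle calls. These calls lie in $V$ in the feasible mode, and within distance $\delta$ of $V$ in the tube mode. Moreover,
\begin{gather}
	H_k\le C\kappa,\qquad h_k(w_k)\le f(z_0)+\nu,\qquad\|z_k-x^\star\|\le\bar S^{\,C},\label{eq:up1}\\
	\sum_{k<K}a_kq_k\le8\kappa^2,\qquad\sum_{k<K}\frac{\|g_k\|^2}{\Lambda_k}\le16\kappa,\qquad h_K(z_K)\le\frac{2\kappa^2}{\bar S}.\label{eq:up2}
\end{gather}
\end{proposition}

The proof is in Section~\ref{sec:pf-upper}.

\section{Conclusion}

Under generalized smoothness, eliminating a linear equality constraint can raise the oracle complexity of a convex problem by a polynomial factor. For power growth, in the parameter range of Theorem~\ref{th:price}, we determined this loss up to logarithms. An augmented Lagrangian method with correction steps avoids it at every accuracy $\varepsilon\le G^2/L$.

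For $\rho>2$ and intermediate $\delta$, Proposition~\ref{prop:lower} gives a lower bound that we have not matched. The exact logarithmic factors and the complexity in a fixed dimension also remain open, as does adaptation to unknown $\ell$, $G$ and $R$.

\newpage

\section{Missing Proofs in Section~\ref{sec:rate}}

\subsection{Proof of Theorem~\ref{th:alm}}\label{sec:pf-alm}

\paragraph{Merit functions.}
Let $\mathcal Y=\{\bar y:\|\bar y\|\le2Y,\ \|A^\top\bar y\|\le2G\}$. For $\bar y\in\mathcal Y$, put
\begin{align*}
	P_{\bar y}(x)&=f(x)-f^\star+\ip{\bar y}{Ax-b}+3G\dist(x,Q),\\
	\Phi_k(\bar y)&=S_kP_{\bar y}(x_k)+E_k(\bar y).
\end{align*}
The function $P_{\bar y}-f$ is $5G$-Lipschitz. The vector $n^\star=-\nabla f(x^\star)-A^\top y^\star$ lies in $N_Q(x^\star)$ and has norm at most $2G$. Hence $\ip{n^\star}{x-x^\star}\le2G\dist(x,Q)$, and
\begin{equation}\label{eq:Ppos}
	P_{y^\star}(x)=D_f(x,x^\star)-\ip{n^\star}{x-x^\star}+3G\dist(x,Q)\ge G\dist(x,Q).
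\end{equation}
Convexity gives $P_{\bar y}(x_0)\le3GR$. Also $E_0(\bar y)\le3R^2$, so $\Phi_0(\bar y)\le6R^2$.

Let $\lambda_k$ be the total length of the correction steps made before iteration $k$. We prove by induction that $x_k\in\cX$ and, for all $\bar y\in\mathcal Y$,
\begin{equation}\label{eq:ind}
	\|\nabla f(x_k)\|\le12G,\quad\Phi_k(\bar y)+R\lambda_k\le6R^2,\quad\|x_k-x^\star\|\le4R+\lambda_k .
\end{equation}
This holds for $k=0$. By \eqref{eq:Ppos}, the middle inequality implies $\lambda_k\le6R$, $E_k(y^\star)\le6R^2$ and $\|v_k-x^\star\|\le4R$. The last one then gives $\|x_k-x^\star\|\le10R$.

\paragraph{The accelerated step is short.}
Since $\tau_k\le1/(2\bar\kappa)$, we have $\|w_k-x_k\|\le14R\tau_k\le7G/\bar L$. Lemma~\ref{lem:basic}(a) with $H=12G$ shows that $w_k\in\cX$ and $\|g_k\|\le24G$. Now \eqref{eq:inner} with $\bar y=y^\star$ gives
\[
	\tfrac12\|v_{k+1}-x^\star\|^2\le6R^2+25Ga_k\|v_{k+1}-x^\star\|,
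\]
so $\|v_{k+1}-x^\star\|\le50Ga_k+4R$. Since $\tau_ka_k\le1/(25\bar L)$,
\[
	\|\tilde x_k-x_k\|=\tau_k\|v_{k+1}-x_k\|\le50G\tau_ka_k+14R\tau_k\le9G/\bar L .
\]
Thus $w_k$ and $\tilde x_k$ lie in a ball on which $\|\nabla f\|\le24G$ and $\|\nabla^2f\|\le\bar L$.

\paragraph{The accelerated step does not increase the potential.}
We have $\tilde x_k-w_k=\tau_k(v_{k+1}-v_k)$ and $S_{k+1}\bar L\tau_k^2\le1$. Smoothness on this ball, followed by convexity, gives
\begin{align*}
	S_{k+1}f(\tilde x_k)&\le S_k\big[f(w_k)+\ip{g_k}{x_k-w_k}\big]\\
	&\quad+a_k\big[f(w_k)+\ip{g_k}{v_{k+1}-w_k}\big]+\tfrac12\|v_{k+1}-v_k\|^2\\
	&\le S_kf(x_k)+a_k\big[f^\star+\ip{g_k}{v_{k+1}-x^\star}\big]+\tfrac12\|v_{k+1}-v_k\|^2 .
\end{align*}
The multiplier term of $P_{\bar y}$ is affine. Since $v_{k+1}\in Q$, we also have $S_{k+1}\dist(\tilde x_k,Q)\le S_k\dist(x_k,Q)$. Together with \eqref{eq:inner}, this yields
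\[
	S_{k+1}P_{\bar y}(\tilde x_k)+E_{k+1}(\bar y)\le\Phi_k(\bar y).
\]

\paragraph{Correction steps.}
Suppose that $g=\nabla f(x)$ satisfies $12G<\|g\|\le24G$, and let $x^+=x-g/\bar L$. By Lemma~\ref{lem:basic}(a) with $H=24G$, the segment $[x,x^+]$ lies in $\cX$, and $0\preceq\nabla^2f\preceq\bar LI$ on it. If $B$ is the mean Hessian over the segment, then $\nabla f(x^+)=(I-B/\bar L)g$. So the gradient norm does not increase, as observed in \cite{li2023}. Furthermore,
\[
	P_{\bar y}(x^+)-P_{\bar y}(x)\le\big(-\tfrac12\|g\|+5G\big)\|x^+-x\|\le-G\|x^+-x\| .
\]
Each step is longer than $12G/\bar L$ and $P_{y^\star}\ge0$, so the loop ends. Since $S_{k+1}G\ge R$, the first two inequalities of \eqref{eq:ind} hold for $k+1$. In particular $\|v_{k+1}-x^\star\|\le4R$. Hence $\|\tilde x_k-x^\star\|\le4R+\lambda_k$, and the third inequality follows.

This completes the induction. It also shows that all query points lie within $10R$ of $x^\star$. The total number of correction steps is at most $6R\bar L/(12G)=\bar\kappa/2$.

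\paragraph{Accuracy.}
At termination $P_{\bar y}(x_K)\le\varepsilon/2$ for all $\bar y\in\mathcal Y$. The choices $\bar y=0$ and $\bar y=y^\star$ give $f(x_K)-f^\star\le\varepsilon/2$ and $G\dist(x_K,Q)\le\varepsilon/2$. By \eqref{eq:Ppos},
\[
	f(x_K)-f^\star=2P_{y^\star}(x_K)-P_{2y^\star}(x_K)-3G\dist(x_K,Q)\ge-\varepsilon .
\]
For a unit vector $e$, the point $\bar y=y^\star+Ge/\|A\|$ lies in $\mathcal Y$. Therefore
\[
	\frac{G}{\|A\|}\ip{e}{Ax_K-b}=P_{\bar y}(x_K)-P_{y^\star}(x_K)\le\frac\varepsilon2 .
\]

\paragraph{Cost.}
If $a_k=S_k/(2\bar\kappa)$, then $S_k\le\bar\kappa S_0$ and $S_{k+1}=(1+1/(2\bar\kappa))S_k$. There are $\cO(\bar\kappa\ln(2\bar\kappa))$ such iterations. In every other iteration,
\[
	\sqrt{S_{k+1}}-\sqrt{S_k}\ge\frac{a_k}{3\sqrt{S_k}}=\frac1{15\sqrt{\bar L}} .
\]
Since $S_K\le24R^2/\varepsilon$, the number $K$ is bounded by \eqref{eq:almcount}. The method evaluates at most $2K+\bar\kappa/2$ gradients, and it makes $\sum_kT_k\le K+24\|A\|YR/\varepsilon$ inner steps. \qed

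\section{Missing Proofs in Section~\ref{sec:price}}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:pf-lower}

Notation introduced in this subsection is local to it. Let $\lambda$ be a positive, continuous, nondecreasing function. Define $r$ from it as in \eqref{eq:lambda}, and put $\Psi(p)=\int_0^{\|p\|}r(u)\,du$. For a convex $\Gamma$-Lipschitz function $g$ with conjugate $g^*$, put
\[
	\Sm_\lambda g(X)=\max_p\{\ip pX-g^*(p)-\Psi(p)\}.
\]
For a constant $\lambda\equiv\Lambda$ this is the Moreau envelope $\Sm_\Lambda g$, and $\nabla\Psi(p)=p/\Lambda$.

\begin{lemma}\label{lem:smooth}
The function $\Sm_\lambda g$ is convex and continuously differentiable, and it has the following properties.
\begin{enumerate}
	\item[(a)] $0\le g-\Sm_\lambda g\le\Gamma r(\Gamma)$.
	\item[(b)] $p=\nabla\Sm_\lambda g(X)$ if and only if $p\in\partial g(X-\nabla\Psi(p))$, and then $\|\nabla\Psi(p)\|\le r(\Gamma)$. The value and the gradient at $X$ do not change if $g$ is replaced by a convex Lipschitz function that agrees with it near $X-\nabla\Psi(p)$.
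	\item[(c)] The gradients $p,p'$ at $X,X'$ satisfy
	\[
		\|p-p'\|^2\le\lambda(\max\{\|p\|,\|p'\|\})\,\ip{p-p'}{X-X'} .
	\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\nabla\Psi(p)\|=r(\|p\|)$. The eigenvalues of $\nabla^2\Psi(p)$ are $1/\lambda(\|p\|)$ and $r(\|p\|)/\|p\|\ge1/\lambda(\|p\|)$. The domain of $g^*$ lies in the ball of radius $\Gamma$, where $\Psi$ is strongly convex and $0\le\Psi\le\Gamma r(\Gamma)$. This gives differentiability and (a).

The inclusion in (b) is the optimality condition for $p$. The optimal value equals $g(X-\nabla\Psi(p))+\ip p{\nabla\Psi(p)}-\Psi(p)$, which proves the rest of (b). Monotonicity of $\partial g$ gives $\ip{p-p'}{X-X'}\ge\ip{p-p'}{\nabla\Psi(p)-\nabla\Psi(p')}$, and (c) follows. \qed
\end{proof}

\paragraph{Construction.}
Take $\lambda$ from \eqref{eq:lambda}. Write points as $X=(x,\xi,t)\in\R^n\times\R\times\R$. The constraint is $t=0$, and the starting point is the origin. Let $e_1,\ldots,e_N\in\R^n$ be orthonormal, and let $\mu=M/\Delta=48\sqrt N/R$. For $1\le i,k\le N$, define
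\begin{gather*}
	\alpha=5-48\xi/R,\qquad\tau=st/\Delta,\qquad\zeta_i=-\mu\ip{e_i}x-i/N,\\
	m_k=\max\{2\mu(\|x\|-R),\zeta_1,\ldots,\zeta_k\},\qquad\omega_k=\max\{m_k-4,\,-7\},\\
	U_k=\max\big\{\alpha,\ \tfrac12(\alpha+\max\{m_k,1\}+\tau)+1\big\},\\
	U_k'=\max\big\{\omega_k,\ \tfrac12(\omega_k+m_k+\tau)+1\big\}.
\end{gather*}
Then put
\begin{gather*}
	g_k=\Delta\max\{U_k,U'_k\},\qquad F_k=\max\{\Sm_\lambda g_k,\ \Delta(m_k+\tau)\},\\
	f_k=\chi*\Sm_\Lambda F_k+Gt/2 .
\end{gather*}
Here $\chi$ is a smooth symmetric probability density supported in a small ball. Each requirement on its radius below is independent of the $e_i$. The hard function is $f_N$, while $f_k$ depends only on $e_1,\ldots,e_k$.

All these functions are convex. Every subgradient $p$ of $g_k$ or of $\Delta(m_k+\tau)$ satisfies
\begin{equation}\label{eq:subgr}
	\|p_x\|\le2M,\qquad|p_\xi|\le M,\qquad0\le p_t\le s,
\end{equation}
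and so $\|p\|\le\Gamma$. By Lemma~\ref{lem:smooth}(b), the same holds for $\Sm_\lambda g_k$, $F_k$ and $\Sm_\Lambda F_k$.

Let $B_X$ be the ball of radius $2r(\Gamma)$ around $X$. The restriction of $g_k$ to $B_X$ determines the value and gradient of $\Sm_\lambda g_k$ at $X$. Each of $\alpha,\tau,\zeta_i,m_k,\omega_k,U_k,U_k'$ is $\Gamma/\Delta$-Lipschitz, so by \eqref{eq:cond} it differs on $B_X$ from its value at $X$ by at most $2c_0$. Condition \eqref{eq:cond} also gives $\Gamma^2/\Lambda\le18c_0\Delta$.

In Steps 1 and 2 we omit the index $N$.

\paragraph{Step 1: $f$ is $\ell$-smooth.}
Suppose that $F=\Delta(m+\tau)$ at a point $X$. By Lemma~\ref{lem:smooth}(a), $m+\tau\ge g/\Delta-c_0$ at $X$. Comparison with the second entries of $U$ and $U'$ gives
\[
	m+\tau\ge\max\{\alpha,\omega\}+2-2c_0\quad\text{at }X .
\]
Hence $m+\tau\ge\max\{\alpha,\omega\}$ on $B_X$. On this ball the second entries of $U$ and $U'$ are therefore the larger ones, and $g-st/2$ does not depend on $t$. It follows that $\partial_t\Sm_\lambda g(X)=s/2$. Consequently, every subgradient of $F$ at such a point has $p_t\ge s/2$.

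Let $\tilde f=\Sm_\Lambda F$, which has a $\Lambda$-Lipschitz gradient. Take any point $X$ where its Hessian exists, and put $p=\nabla\tilde f(X)$. If $p_t\ge s/2$, then $\|\nabla^2\tilde f(X)\|\le\Lambda\le\lambda(\|p\|)$.

If $p_t<s/2$, the same inequality holds for $p'=\nabla\tilde f(X')$ at all $X'$ near $X$. Since $p'\in\partial F(X'-p'/\Lambda)$, the second term of $F$ is inactive at $X'-p'/\Lambda$. Thus $p'=\nabla\Sm_\lambda g(X'-p'/\Lambda)$. Lemma~\ref{lem:smooth}(c), applied at the two shifted points, gives
\[
	\|p-p'\|\le\lambda(\max\{\|p\|,\|p'\|\})\,\|X-X'\| .
\]
So $\|\nabla^2\tilde f\|\le\lambda(\|\nabla\tilde f\|)$ almost everywhere.

The gradient of $\tilde f$ is bounded and Lipschitz, and $\lambda$ is positive and continuous. For a small enough support of $\chi$, the smooth function $\hat f=\chi*\tilde f$ therefore satisfies $\|\nabla^2\hat f\|\le2\lambda(\|\nabla\hat f\|)$ everywhere. Since $\partial_t\hat f\ge0$, we have $\|\nabla f\|\ge\max\{\|\nabla\hat f\|,G/2\}$. By \eqref{eq:lambda}, $\|\nabla^2f\|\le\ell(\|\nabla f\|)$.

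\paragraph{Step 2: the starting point and the solution.}
The two smoothings together shift a point by at most $r(\Gamma)+\Gamma/\Lambda\le19c_0\Delta/\Gamma$.

At the origin, $\alpha=5$, $m=-1/N$, the second entry of $U$ equals $4$, and $U'\le-1$. Within distance $0.1\Delta/\Gamma$ of the origin we thus have $g=\Delta\alpha$ and $m+\tau<\alpha-1$. Hence $\nabla f(0)=(0,-48\Delta/R,G/2)$, which has norm at most $G$.

Let $X^\star=\big(\frac R{2\sqrt N}\sum_ie_i,\ R/2,\ 0\big)$, so that $\|X^\star\|\le R$. At this point $\alpha=-19$, $m\le-24$ and $U=-8$. Within distance $0.1\Delta/\Gamma$ of $X^\star$ we thus have $g=-7\Delta$ and $m+\tau<-8$. Hence $\nabla f(X^\star)=(0,0,G/2)$. So $X^\star$ solves the constrained problem, $f^\star=-7\Delta$, and we have a valid instance.

\paragraph{Step 3: a query near $V$ reveals one direction.}
Let $\Omega_k$ be the open set of points with $|\tau|<0.1$ such that either $\|x\|>3R$, or $\mu|\ip{e_i}x|<1/(2N)$ for all $i\ge k$. We claim that $F_N(X)=F_k(X)$ for $X\in\Omega_k$.

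If $\|x\|>3R$, then $2\mu(\|x\|-R)$ exceeds every $\zeta_i$ by at least $48$. So $m_N=m_k$ on $B_X$, and the claim holds.

Otherwise $\zeta_k>-3/2$ at $X$, and $\zeta_i<\min\{\zeta_k,0\}$ for $i>k$. Thus $m_N$ and $m_k$ have a common value $m>-3/2$ at $X$. If $m\ge1/2$, then again $m_N=m_k$ on $B_X$.

It remains to treat $-3/2<m<1/2$. Here $m_k\le m_N<1$ on $B_X$, so $U_N=U_k$ on $B_X$. At $X$ we have $\omega_N=\omega_k=m-4$, and
\[
	U'_N=U'_k=m-1+\tau/2\le m+\tau-0.9 .
\]
If $U_k\le m+\tau$ at $X$, then Lemma~\ref{lem:smooth}(a) gives $F_N(X)=F_k(X)=\Delta(m+\tau)$. If $U_k>m+\tau$ at $X$, then $U_k$ exceeds $U'_N$ and $U'_k$ on all of $B_X$. So $g_N=g_k$ on $B_X$, and the claim is proved.

Call $X$ \emph{$k$-blind} if $\|x\|\ge4R$, or if $\mu|\ip{e_i}x|\le1/(4N)$ for all $i\ge k$. Let $X$ be $k$-blind with $|t|\le\delta$, so that $|\tau|\le c_0$. Let $p$ satisfy \eqref{eq:subgr}. By \eqref{eq:cond}, a shift by $p/\Lambda$ changes $\mu x$ by at most $2M^2/(\Lambda\Delta)\le2c_0/N$ in norm, and it changes $\tau$ by at most $c_0$. Hence $X'-p/\Lambda\in\Omega_k$ for all $X'$ in a ball of fixed radius around $X$. By Lemma~\ref{lem:smooth}(b), $\Sm_\Lambda F_N=\Sm_\Lambda F_k$ on this ball. For a small enough support of $\chi$, it follows that $f_N=f_k$ near $X$.

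\paragraph{Step 4: an $N$-blind point is not a solution.}
At an $N$-blind point, whatever $t$ is, we have $m_N\ge-3/2$ and so $g_N\ge\Delta\omega_N\ge-5.5\Delta$. The two smoothings lower the value by at most $19c_0\Delta$, and convolution with $\chi$ does not lower it. Thus $f_N-f^\star\ge\Delta+Gt/2$. If $G|t|\le\Delta/2$, this exceeds $\Delta/2$.

\paragraph{Step 5: random directions.}
Draw the orthonormal system $e_1,\ldots,e_N$ uniformly at random. Take a $\delta$-feasible method with $N-1$ calls and fix its random seed. Consider the run in which the $k$-th query $X_k$ is answered using $f_k$, and let $X_N$ be the output. Then $X_k$ depends only on $e_1,\ldots,e_{k-1}$.

Given these vectors, each $e_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. So $\mathbb E\ip{e_i}{x}^2\le\|x\|^2/(n-N)$, where $x$ is the first block of $X_k$. By Markov's inequality, the probability that some $X_k$ is not $k$-blind is at most $256\mu^2R^2N^4/(n-N)$. For large $n$ this is less than $1/2$.

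If every $X_k$ is $k$-blind, then by Step 3 and induction this run coincides with the run on $f_N$. By Step 4 it fails. Averaging over the seed, we find a fixed choice of the $e_i$ for which the method succeeds with probability less than $1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:pf-upper}

\paragraph{Gradient bound.}
We have $D_{h_k}\ge D_f$ on $W$. Lemma~\ref{lem:basic}(b) with $H=1$ therefore gives
\begin{equation}\label{eq:deep}
	D_{h_k}(x_0,w_k)\ge q_k,\qquad D_{h_k}(x^\star,w_k)\ge q_k .
\end{equation}
By convexity, $h_k(x_0)=f(x_0)\le\kappa$. With \eqref{eq:hlow} and \eqref{eq:test} for $z=x_0$, this gives $q_k\le\kappa+\nu+\eta$. So $\|\nabla f\|\le C\kappa$ at every point that passes the test \eqref{eq:test}.

Since $2\le\sigma_k\le3\kappa$, we obtain $2\le H_k\le C\kappa$. Also $H_k\le\Lambda_k\le CH_k^\rho$. Hence $c\kappa^{-\rho}\le a_k\le S_k$, and so $K\le C\kappa^\rho\bar S$ and $S_K\le2\bar S$. We choose the constant in $\eta$ so that $2K\bar S\eta\le\nu$.

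\paragraph{Potential.}
Lemma~\ref{lem:basic}(a), the inequality $h_{k+1}\le h_k$ and the test \eqref{eq:test} give
\begin{equation}\label{eq:desc}
	h_{k+1}(z_{k+1})\le h_k(w_k)-\frac{\|g_k\|^2}{2\Lambda_k},\qquad h_k(w_k)\le h_k(z_k)+\eta .
\end{equation}
This proves the second bound in \eqref{eq:up1}. By \eqref{eq:deep}, \eqref{eq:test} and $h_k(x^\star)=0$,
\[
	\tfrac12\|v_{k+1}-x^\star\|^2\le\tfrac12\|v_k-x^\star\|^2-a_k\big(h_k(w_k)+q_k-\eta\big)+\tfrac12a_k^2\|g_k\|^2 .
\]
Since $\|g_k\|\le H_k$, either value of $a_k$ satisfies
\[
	a_k^2\|g_k\|^2\le\frac{S_k\|g_k\|^2}{2\Lambda_k}+a_kq_k .
\]
Put $\Phi_k=S_kh_k(z_k)+\frac12\|v_k-x^\star\|^2$. The last three displays give
\[
	\Phi_{k+1}+\frac{a_kq_k}2+\frac{S_k\|g_k\|^2}{4\Lambda_k}\le\Phi_k+S_{k+1}\eta .
\]
We have $\Phi_0+\nu\le2\kappa^2$. By \eqref{eq:hlow} and the restriction on $\bar S$ in the tube mode, $S_kh_k(z_k)\ge-2\kappa^2$ in both modes. Summation now gives \eqref{eq:up2}, and also, for every $k$,
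\begin{equation}\label{eq:each}
	h_k(z_k)\le2\kappa^2/S_k,\qquad\|v_k-x^\star\|\le3\kappa .
\end{equation}
Since $\|z_{k+1}-w_k\|\le1$, we get $\|z_k-x^\star\|\le\|z_0-x^\star\|+3\kappa+k\le\bar S^{\,C}$. These bounds for $z_k$ and $v_k$ use only the searches made before iteration $k$.

\paragraph{Near-minimizers pass the test.}
Let $T=\operatorname{conv}\{x_0,z_k,v_k\}$, and let $w^\circ$ minimize $h_k$ over $T$. This point passes \eqref{eq:test}, so $\|\nabla f(w^\circ)\|\le C\kappa$. For $w\in T$ we have $D_f(w,w^\circ)\le h_k(w)-h_k(w^\circ)$.

By Lemma~\ref{lem:basic}(a,c), there is a number $P=\bar S^{\,C}\ge\operatorname{diam}T$ with the following property. If $w\in T$ and $h_k(w)\le h_k(w^\circ)+1/P$, then the gradient and the Hessian of $h_k$ are bounded by $P$ within distance $1/P$ of $w$.

Put $\eta'=\eta^2/(2P^3)$, and call $w\in T$ \emph{good} if $h_k(w)\le h_k(w^\circ)+\eta'$. Every good point passes \eqref{eq:test}. Indeed, if the test failed for a vertex $z$, then moving to $w+\eta P^{-3}(z-w)\in T$ would lower $h_k$ by more than $\eta'$. Moreover, all points of $T'=w^\circ+\eta'P^{-2}(T-w^\circ)$ are good.

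In the tube mode, \eqref{eq:hlow} and \eqref{eq:each} show that every good point satisfies
\[
	d\le\nu+\frac2{\sigma_k}\Big(\frac{2\kappa^2}{S_k}+1+\nu\Big)\le\frac\delta2+1+2\nu\le\delta .
\]

\paragraph{The search.}
Run the center of gravity method in the barycentric coordinates of $T$. Let $w$ correspond to the centroid of the current polygon. If $d(w)>\delta$, which can happen only in the tube mode, make no query and discard the points $w'$ with $\ip{\nabla d(w)}{w'-w}>0$. Otherwise query $w$. Stop if it passes \eqref{eq:test}, and if it does not, discard the points with $\ip{\nabla h_k(w)}{w'-w}>0$.

In both cases the linear function is nonconstant on $T$: in the first because $d(x_0)=0$, and in the second because the test failed. No good point is ever discarded. A cut of the first kind removes only points with $d>\delta$. A cut of the second kind removes only points where $h_k$ exceeds $h_k(w)$, and $w$ is not good.

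Each side of a line through the centroid of a planar convex body contains at least $4/9$ of its area \cite{grunbaum}. The polygon always contains the copy of the triangle that corresponds to $T'$, whose relative area is $(\eta'/P^2)^2$. The search therefore stops after $C\ln\bar S$ steps. \qed

\subsection{Proof of Theorem~\ref{th:price}}\label{sec:pf-price}

We use the units \eqref{eq:units}. In them $\sqrt{LR^2/\varepsilon}=\kappa/\sqrt\varepsilon$, and parts (a)--(c) concern $\varepsilon\le1$.

\paragraph{Lower bounds.}
We have $\lambda(u)\ge c(1+u)^\rho$, and hence $r(u)\le C\ln(1+u)$. Let $c_1>0$ be sufficiently small in terms of $\rho$.

First let $\varepsilon\le1$. Take $\Delta=2\varepsilon$, $s=0$ and $N=\lfloor c_1\kappa/\sqrt\varepsilon\rfloor$. Then $NM^2\le Cc_1^2\Delta$ and $\Gamma r(\Gamma)\le CM^2$, so \eqref{eq:cond} holds for large $\kappa$. Hence $\cN_\delta(\varepsilon)\ge c\kappa/\sqrt\varepsilon$ for every $\delta$.

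Next take
\[
	\Delta=c_0\kappa,\quad B=\frac{c_1\kappa}{\ln\kappa},\quad s=\min\Big\{B,\frac{c_1\kappa}\delta\Big\},\quad N=\Big\lfloor\min\big\{B^2,\ c_1\sqrt{\kappa s^\rho}\big\}\Big\rfloor .
\]
We may assume $N\ge1$. Then $M\le\sqrt N\le B$ and $\Gamma\le4B$, so $s\delta+\Gamma r(\Gamma)\le Cc_1\kappa$. Also
\[
	NM^2+s^2\le c_1^2\kappa s^\rho+Bs\le Cc_1\kappa\Lambda .
\]
So \eqref{eq:cond} holds, and $\cN_\delta(\varepsilon)\ge N$ for all $\varepsilon\le\kappa/2000$. These two bounds give every lower bound in the theorem.

\paragraph{Upper bound in (a).}
Describe $V$ by a matrix with orthonormal rows. Then $\|Ax-b\|=d(x)$, and Assumption~\ref{as:main} holds with $Y=G$. By Theorem~\ref{th:alm}, Algorithm~\ref{alg:alm} is $10R$-feasible and uses $C(\kappa/\sqrt\varepsilon+\kappa\ln\kappa)$ calls.

\paragraph{Two counting facts.}
For the other parts it suffices to count the iterations of Algorithm~\ref{alg:plane}. Since $a_k\le S_k$,
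\begin{equation}\label{eq:count1}
	\sum_{k<K}\frac{a_k}{S_k}\le2\ln\frac{S_K}{S_0}\le C\ln\bar S .
\end{equation}
An iteration with $H_k\le H$ increases $\sqrt{S_k}$ by at least $cH^{-\rho/2}$. Therefore
\begin{equation}\label{eq:count2}
	\#\{k<K:H_k\le H\}\le C\sqrt{\bar SH^\rho}.
\end{equation}

\paragraph{Upper bound in (b).}
Use the feasible mode with $z_0=x_0$ and $\bar S=2\kappa^2/\varepsilon$. By \eqref{eq:up2}, the output is an $\varepsilon$-solution. At most $C\kappa/\sqrt\varepsilon$ iterations have $H_k\le6$.

In the other iterations $q_k\ge cH_k$. Hence $a_kq_k\ge q_k^2/H_k^2\ge c$, and by \eqref{eq:up2} there are at most $C\kappa^2$ of them. Since $H_k\le C\kappa$, they also satisfy
\[
	\frac{a_k}{S_k}+\frac{a_kq_k}{\kappa^2}\ge\frac{2a_k\sqrt{q_k}}{\kappa\sqrt{S_k}}\ge\frac1\kappa\sqrt{\frac{2q_k}{\Lambda_k}}\ge c\,\kappa^{-(1+\rho)/2}.
\]
By \eqref{eq:up2} and \eqref{eq:count1}, their number is also at most $C\kappa^{(1+\rho)/2}\ln\bar S$.

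\paragraph{Upper bound in (c).}
For $\delta<4$, use (b). For $\delta\ge4$, first run the tube mode with $z_0=x_0$ and $\bar S=\kappa^2/\nu$. In this mode $H_k\le\|g_k\|+2\sigma_k$.

If $\|g_k\|\ge\sigma_k$, then $\|g_k\|^2/\Lambda_k\ge cH_k^{2-\rho}\ge c$, because $\rho\le2$. By \eqref{eq:up2}, there are at most $C\kappa$ such iterations. In the others $H_k\le3\sigma_k$. Since $\kappa\le S_k\le\kappa^2/\nu$ and $\rho\ge1$, they satisfy
\[
	\frac{S_k}{a_k}\le C\sqrt{S_k\sigma_k^\rho}\le C\Big(\kappa+\sqrt\kappa\,(\kappa/\delta)^{\rho/2}\Big).
\]
By \eqref{eq:count1}, their number is at most $C\ln\kappa$ times the right-hand side.

The run ends with $h_K(z_K)\le2\nu$. So $f(z_K)\le2\nu$, and \eqref{eq:hlow} gives $d(z_K)\le4\nu$. Thus $D_f(z_K,x^\star)\le6\nu<20\nu=1/(2\ell(4))$, and Lemma~\ref{lem:basic}(c) gives $\|\nabla f(z_K)\|\le2$. By Lemma~\ref{lem:basic}(a), the projection $\hat z$ of $z_K$ onto $V$ satisfies $f(\hat z)\le18\nu$. Also $\|\hat z-x^\star\|\le\kappa^C$.

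Now run the feasible mode with $z_0=\hat z$ and $\bar S=2\kappa^2/\varepsilon$. By \eqref{eq:up1}, $D_f(w_k,x^\star)=f(w_k)\le19\nu$ for all $k$. Lemma~\ref{lem:basic}(c) gives $H_k\le4$. By \eqref{eq:count2}, this run has at most $C\kappa/\sqrt\varepsilon$ iterations.

\paragraph{Upper bounds in (d).}
Here $\rho=1$ and $1\le\varepsilon\le\kappa/2000$. Part (b) gives $\cN_0(\varepsilon)\le\cN_0(1)=\widetilde\cO(\kappa)$.

For unrestricted queries, run the tube mode with $\delta=\infty$, $z_0=x_0$ and $\bar S=4\kappa^2/\varepsilon$. Then $\sigma_k=2$. By \eqref{eq:up2} and \eqref{eq:hlow}, $f(z_K)\le\varepsilon/2$ and $d(z_K)\le\varepsilon/2+2\nu\le\varepsilon$.

If $\|g_k\|\ge2\varepsilon^{1/3}$, then $\|g_k\|^2/\Lambda_k\ge c\varepsilon^{1/3}$. By \eqref{eq:up2}, this happens at most $C\kappa\varepsilon^{-1/3}$ times. The other iterations have $H_k\le6\varepsilon^{1/3}$, and by \eqref{eq:count2} there are at most $C\kappa\varepsilon^{-1/3}$ of them. In the original units this bound reads $C\kappa^{2/3}(GR/\varepsilon)^{1/3}$, with $\kappa=L_1R$. \qed

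\end{document}
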